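# A NECESSARY LOGARITHM IN QUADRATIC MINIMIZATION OVER FIXED POINTS OF NONEXPANSIVE MAPPINGS IN INFINITE-DIMENSIONAL HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

*Abstract.* In this paper, we determine how fast an iterative method can minimize $\varphi(x)=\frac12\langle Ax,x\rangle-\langle x,b\rangle$ over the fixed points of a nonexpansive mapping $T$ of an infinite-dimensional Hilbert space, where $A$ is bounded, self-adjoint and strongly positive. Let $q$ be the solution, $x_n$ the output after $n$ evaluations of $T$, and $0<a\le1$. If a deterministic or randomized method gives $\varphi(x_n)\le\varphi(q)+O(n^{-a})$ for every $T$, then there is a single $T$ for which
$$\limsup_{n\to\infty}\frac{n}{\log n}\|x_n-Tx_n\|\ge\frac{a\|Aq-b\|}{2m}>0,$$
where $m$ is the bottom of the essential spectrum of $A$. Thus Halpern's residual rate $1/n$ is lost, even for $A=I$. We construct strongly convergent methods which attain the order $(\log n)/n$. They come arbitrarily close to the constant when $m$ is the bottom of the whole spectrum. The lower bound applies to the modified Ishikawa process of Shang, Qin and Su with arbitrary parameters.

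*Mathematics subject classification (2020):* 47H09, 47J26, 90C60.

*Key words and phrases:* Nonexpansive mapping, strongly positive operator, viscosity approximation, lower bound.

## 1. Introduction and preliminaries

Let $H$ be an infinite-dimensional real Hilbert space, and write $B(p,R)$ for its open balls. A mapping $T:H\to H$ is called nonexpansive if it is $1$-Lipschitz, and a contraction if it has a Lipschitz constant smaller than $1$. We consider only mappings whose fixed point set $F(T)$ is nonempty. Let $A$ be a bounded self-adjoint operator, and put
$$\mu=\min\sigma(A),\qquad m=\min\sigma_{\rm ess}(A),\qquad L=\|A\|.$$
We assume that $A$ is strongly positive, that is, $\mu>0$. We have $m=\mu$ unless $\mu$ is an isolated eigenvalue of finite multiplicity.

Given $b\in H$, consider the problem
$$\min_{x\in F(T)}\varphi(x),\qquad \varphi(x)=\tfrac12\langle Ax,x\rangle-\langle x,b\rangle. \tag{1.1}$$
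Its solution is denoted by $q$, and the minimizer of $\varphi$ on $H$ by $u$. For $A=I$, the point $q$ is the fixed point nearest to $b$, and Halpern's iteration [5] approximates it. Iterative methods for general $A$ were given by Yamada [17] and Xu [16]. Marino and Xu [7] combined them with Moudafi's viscosity method [8]. Shang, Qin and Su [13] then studied the Ishikawa type process
$$\begin{cases}z_n=\gamma_nx_n+(1-\gamma_n)Tx_n,\\ y_n=\beta_nx_n+(1-\beta_n)Tz_n,\\ x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nA)y_n,\end{cases}\tag{1.2}$$
where $f$ is a contraction. For $\gamma f\equiv b$, their theorem gives $x_n\to q$ when $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\{\beta_n\}$ stays away from $0$ and $1$, $\inf(\gamma_n-\beta_n)>0$ and $\gamma_{n+1}-\gamma_n\to0$. It gives no rate.

A quantitative form of such a theorem should bound from above both the residual $\|x_n-Tx_n\|$ and the excess $\varphi(x_n)-\varphi(q)$. The excess can be negative, since $x_n$ need not be feasible. This one-sided criterion is customary in bilevel optimization [18], and it implies strong convergence (Lemma 1.5 below).

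The residual alone is well understood. Sabach and Shtern [11] proved the rate $O(1/n)$ for the viscosity method. Lieder [6] found the exact bound for Halpern's iteration, and Park and Ryu [10] showed that no deterministic method improves it.

Estimates for both errors are known for related problems. Samadi and Yousefian [12] treat strongly convex objectives on the solution set of a monotone variational inequality. Up to logarithms, they obtain the order $1/n$ for the excess and for a gap function at an averaged iterate. Zhang, Chen, Xu and Zhang [18] give upper and lower bounds which agree up to logarithms when the feasible set is the solution set of a convex minimization problem. Boţ, Chenchene and Hulett [1] obtain last-iterate rates under a condition of Attouch–Czarnecki type. We know of no earlier result showing that a logarithm is needed for (1.1).

The aim of this paper is to show that it is needed, for (1.2) and for any replacement of (1.2), and to find its coefficient. A *deterministic method* chooses points $w_1,w_2,\dots$ and outputs $x_0,x_1,\dots$, where $w_{n+1}$ and $x_n$ are arbitrary functions of $\varphi$ and $Tw_1,\dots,Tw_n$. Only evaluations of $T$ are counted. A *randomized method* is a family of deterministic methods indexed by a probability space, such that $w_n$ and $x_n$ are random vectors for every $T$. The word *method* covers both kinds.

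We prove that an excess $O(n^{-a})$, $0<a\le1$, for all $T$ forces a residual of at least
$$(1-o(1))\,\frac{a\|Aq-b\|}{2m}\,\frac{\log n}{n}$$
for one mapping and infinitely many $n$. Because the mapping does not depend on $n$, this also excludes better orders with constants depending on $T$. We prove an upper bound of the same form for all $T$ and all large $n$, with $\mu$ in place of $m$ and a factor arbitrarily close to $1$.

Two special cases illustrate the result. Let $A=I$ and $\operatorname{dist}(b,F(T))\le D$. Without any requirement on $\varphi$, the optimal worst-case residual is asymptotic to $2D/n$ [6, 10]. If we require $\|x_n-b\|\le\operatorname{dist}(b,F(T))$, it becomes asymptotic to
$$\frac{D\log n}{2n}.$$
For general $A$, a method which keeps the residual $O(1/n)$ for all $T$ admits no rate at all for the excess.

Our examples use a shift along unknown orthonormal vectors, as in [9, 10]. We use a threshold to hide these vectors from randomized methods, as in [15], and extend a partially defined mapping, as in [3]. The new step is to project the shift onto a sublevel set of $\varphi$ and then insert a fixed point just below that level. The upper bound follows the regularization path of [2, 7], with a test that looks ahead along the path.

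We need the following lemmas.

LEMMA 1.1. (Kirszbraun's theorem; see [14]). *A Lipschitz mapping from a subset of $H$ into $H$ extends to $H$ with the same Lipschitz constant.*

LEMMA 1.2. (Lieder [6]). *Let $W:H\to H$ be nonexpansive, $Wv=v$, and $z_{k+1}=\frac1{k+2}z_0+\frac{k+1}{k+2}Wz_k$. Then $\|z_k-Wz_k\|\le2\|z_0-v\|/(k+1)$.*

LEMMA 1.3. *For every $\tau>0$ there is an infinite-dimensional closed subspace $H_\tau$ on which $\|Av-mv\|\le\tau\|v\|$.*

*Proof.* Take the spectral subspace of $A$ for $[m-\tau,m+\tau]$. $\square$

In the next two lemmas and in Theorem 2.3, $\varphi$ may be any $\mu$-strongly convex function with $L$-Lipschitz gradient. This covers the nonquadratic minimization problem considered in [7, 13].

LEMMA 1.4. *For $t>0$ put*
$$W_t=(I+t\nabla\varphi)^{-1}T,\qquad E_t(y)=\frac{\|y-Ty+t\nabla\varphi(y)\|}{t\mu}.$$
*Then $W_t$ is a contraction with constant $(1+t\mu)^{-1}$. If $v_t$ is its fixed point, the following hold.*

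(i) $\|y-v_t\|\le E_t(y)$ *and* $E_t(W_tz)\le\|z-W_tz\|/(t\mu)$.

(ii) $\varphi(y)-\varphi(q)\le\frac\mu2E_t(y)^2-\frac1{2t}\|y-Ty\|^2$. *In particular,* $\varphi(v_t)\le\varphi(q)$.

(iii) *If $0<t'<t$ and $\|y-v_{t'}\|\ge2E_t(y)$, then $\varphi(y)\le\varphi(q)$.*

*Proof.* The operator $I+t\nabla\varphi$ is Lipschitz and $(1+t\mu)$-strongly monotone, which gives the first assertion. The operator $I-T+t\nabla\varphi$ is $t\mu$-strongly monotone and vanishes at $v_t$. Its value at $y=W_tz$ is $Tz-Ty$. This proves (i).

Write $e=y-Ty+t\nabla\varphi(y)$. Since $\|Ty-q\|\le\|y-q\|$, we have $\langle y-Ty,y-q\rangle\ge\frac12\|y-Ty\|^2$. By strong convexity,
$$\tfrac12\|y-Ty\|^2+t(\varphi(y)-\varphi(q))\le\langle e,y-q\rangle-\tfrac{t\mu}2\|y-q\|^2\le\frac{\|e\|^2}{2t\mu},$$
which is (ii).

Finally, let $v=v_{t'}$. Monotonicity of $I-T$ gives
$$\langle e,y-v\rangle\ge\langle t\nabla\varphi(y)-t'\nabla\varphi(v),y-v\rangle\ge(t-t')(\varphi(y)-\varphi(v))+\tfrac{t\mu}2\|y-v\|^2.$$
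Under the hypothesis of (iii), the left side is at most $\frac{t\mu}2\|y-v\|^2$. Hence $\varphi(y)\le\varphi(v)\le\varphi(q)$. $\square$

LEMMA 1.5. *If $\|x_n-Tx_n\|\to0$ and $\limsup\varphi(x_n)\le\varphi(q)$, then $x_n\to q$ strongly.*

*Proof.* The sequence is bounded. Its weak cluster points lie in $F(T)$ by the demiclosedness principle [4], so $\liminf\langle\nabla\varphi(q),x_n-q\rangle\ge0$. Now use
$$\tfrac\mu2\|x_n-q\|^2\le\varphi(x_n)-\varphi(q)-\langle\nabla\varphi(q),x_n-q\rangle.\qquad\square$$

## 2. Main results

We first show that a contraction can be made difficult by changing it in an arbitrarily small ball. Here $\varphi$ is the quadratic function in (1.1).

THEOREM 2.1. *Let $S$ be a contraction of $H$ with fixed point $p\ne u$. Let $R>0$ and $0<\eta<1$, and let $\delta_n\to0$ with $\delta_n\ge1/n$. There is $n_0$ such that, for every $n\ge n_0$ and every method, one can find a contraction $T$, with fixed point $q$, and a number $r>0$ with the following properties.*

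(i) $\|q-p\|<R/2$, *and $T=S$ outside $B(p,R)$.*

(ii) *With probability at least $1-\eta$, the points $w_1,\dots,w_n,x_n$ produced for $T$ lie outside $B(q,r)$, and*
$$\varphi(x_n)>\varphi(q)+\delta_n\quad\text{or}\quad\|x_n-Tx_n\|\ge(1-\eta)\frac{\|Ap-b\|}{2m}\,\frac{\log(1/\delta_n)}n.$$

*Proof.* After translating the space and adding a constant to $\varphi$, we may assume that
$$p=0,\qquad\varphi(x)=\langle g,x\rangle+\tfrac12\langle Ax,x\rangle,$$
where $g\neq0$ is the original vector $Ap-b$.

*Step 1. The parameters.* Let $\theta<1$ be a Lipschitz constant of $S$, and put
$$\rho=\frac{(1-\theta)R}6,\qquad C=m+\frac{2\|g\|}\rho,\qquad\Lambda=\|g\|+2L\rho.$$
Then $\varphi$ is $\Lambda$-Lipschitz on $\{\|x\|\le2\rho\}$. Fix $\sigma\in(0,\rho/4]$ with
$$Cm\sigma^2\le\eta\|g\|^2/8. \tag{2.1}$$
These numbers do not depend on $n$. For $n$ with $\delta_n<1$, set
$$t=\Big(1-\frac\eta2\Big)\frac{\log(1/\delta_n)}{2mn},\qquad s=mt,\qquad h=2\delta_n+2\Lambda t\|g\|,$$
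$$M=n+2,\qquad c_j=\sigma\sqrt s\,(1+s)^{-j}\quad(0\le j\le M).$$
Summing a geometric series gives $\sum_{j=1}^Mc_j^2\le\sigma^2/2$. Since $1/n\le\delta_n$, both $t$ and $h$ are $O(\delta_n\log(1/\delta_n))$. Moreover,
$$c_M^2\ge\sigma^2se^{-2s(n+2)}=\sigma^2mt\,e^{-4s}\delta_n^{1-\eta/2}.$$
Thus $t\to0$, $h\to0$ and $c_M^2/(th)\to\infty$. Choose $n_0$ so that, for $n\ge n_0$, we have $\delta_n<1$ and
$$t\|g\|\le\rho,\qquad Ct\le\eta/8,\qquad h\le m\sigma^2/2,\qquad c_M^2\ge8th. \tag{2.2}$$
Fix such an $n$, and define
$$\ell=\frac m2\sum_{j=1}^Mc_j^2+h\le m\sigma^2,\qquad K=\{x:\|x\|\le\rho,\ \varphi(x)\le\ell\}.$$
The set $K$ is closed and convex and contains $0$. Let $P_K$ be the metric projection onto it.

We shall choose a small $\tau\in(0,1)$, and after it a large integer $N$. Constants in the symbols $O(\tau)$ may depend on $n$, but not on $N$ or on the vectors selected below.

*Step 2. An auxiliary contraction.* In $H_\tau\cap g^\perp$, take an orthonormal system consisting of one vector $e_1$ and $M-1$ groups of $N$ vectors, numbered $2,\dots,M$. Let $P$ be the orthogonal projection onto the orthogonal complement of the whole system. Select one vector $e_j$ from group $j$, for $2\le j\le M$. With $\psi(\xi)=\operatorname{sgn}(\xi)(|\xi|-\tau)_+$, define
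$$Ux=tg+Px+c_0e_1+\sum_{j=1}^{M-1}\psi(\langle x,e_j\rangle)e_{j+1}. \tag{2.3}$$
Since $\psi$ is $1$-Lipschitz, Bessel's inequality gives
$$\|Ux-Ux'\|^2\le\|x-x'\|^2-\langle x-x',e_M\rangle^2. \tag{2.4}$$

Let $\Phi x=\chi(\|x\|)x/\|x\|$ and $\Phi0=0$, where $\chi(\xi)=\min\{\xi,(4\rho-\xi)_+\}$. Then $\Phi x=x$ for $\|x\|\le2\rho$, $\Phi x=0$ for $\|x\|\ge4\rho$, and $\|\Phi x\|\le2\rho$ everywhere. The mapping $\Phi$ is nonexpansive. Indeed, $\chi$ is $1$-Lipschitz, $0\le\chi(\xi)\le\xi$, and for unit vectors $v,v'$ we have
$$\|\xi v-\xi'v'\|^2=(\xi-\xi')^2+\xi\xi'\|v-v'\|^2.$$

Consider the mapping which has the constant value $(1-\tau)P_K(tg+c_0e_1)$ on $\{\|x\|\le4\rho\}$ and equals $S$ on $\{\|z\|\ge R\}$. Its difference quotients between the two sets are at most
$$\frac{\rho+\theta\|z\|}{\|z\|-4\rho}\le\frac{\rho+\theta R}{R-4\rho}<1.$$
By Lemma 1.1 it extends to a contraction $\tilde S$ of $H$. We use the same $\tilde S$ for all selections of $e_2,\dots,e_M$. Put
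$$Gx=\begin{cases}(1-\tau)P_KU\Phi x,&\|x\|\le4\rho,\\ \tilde Sx,&\|x\|\ge4\rho.\end{cases}$$
Both formulas define contractions, and they agree on the sphere $\|x\|=4\rho$. Splitting a segment at this sphere shows that $G$ is a contraction. Comparing $x$ with $2\rho x/\|x\|$, we obtain
$$\|Gx\|\le\|x\|-\rho\qquad(\|x\|\ge2\rho). \tag{2.5}$$

*Step 3. Inserting the fixed point.* Put
$$q=\sum_{j=1}^Mc_je_j,\qquad Y=\{x:\|x\|\ge2\rho\}\cup\{x:|\langle x,e_M\rangle|\le\tau\}.$$
Then $\|q\|\le\sigma$. Since $q\in H_\tau\cap g^\perp$ and $c_{j-1}=(1+s)c_j$, we have
$$\varphi(q)=\ell-h+O(\tau),\qquad Uq=tg+(1+s)q+O(\tau)=q+t\nabla\varphi(q)+O(\tau). \tag{2.6}$$
Take $\tau$ so small that $\varphi(q)<\ell-h/2$. In particular, $q\in K$.

We claim that, for small $\tau$, there is $r>0$ such that
$$\|Gx-q\|\le\|x-q\|-r\qquad(x\in Y). \tag{2.7}$$
For $\|x\|\ge2\rho$, inequality (2.5) gives this with $r=\rho/2$. Let $\|x\|<2\rho$ and $|\langle x,e_M\rangle|\le\tau$, and put $y=P_KUx$. The projection inequality gives $\langle Ux-y,y-q\rangle\ge0$. By convexity,
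$$\langle\nabla\varphi(q),y-q\rangle\le\varphi(y)-\varphi(q)\le h+O(\tau).$$
Hence, by (2.6),
$$\begin{aligned}\|Ux-Uq\|^2&\ge\|y-q\|^2+2\langle Ux-y,y-q\rangle-2\langle Uq-q,y-q\rangle\\&\ge\|y-q\|^2-2th-O(\tau).\end{aligned}$$
Together with (2.4) and (2.2), this yields, for small $\tau$,
$$\|y-q\|^2\le\|x-q\|^2-(c_M-\tau)^2+2th+O(\tau)\le\|x-q\|^2-\tfrac12c_M^2.$$
Since $\|x-q\|+\|y-q\|\le4\rho$ and $\|Gx-y\|\le\tau\rho$, we get
$$\|Gx-q\|\le\|x-q\|-\frac{c_M^2}{8\rho}+\tau\rho.$$
This proves (2.7).

By (2.7), $Y$ does not meet $B(q,r)$, and the quotient $\|Gx-q\|/\|x-q\|$ has supremum less than $1$ on each bounded part of $Y$. Its upper limit as $\|x\|\to\infty$ is also less than $1$, since $G$ is a contraction. Lemma 1.1 therefore gives a contraction $T$ of $H$ with
$$T=G\ \text{ on }Y,\qquad Tq=q.$$
This mapping satisfies (i).

*Step 4. The residual on $Y$.* Take $\tau$ so small that also $\tau\rho\le\eta t\|g\|/4$. We claim that
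$$x\in Y,\quad\varphi(x)\le\varphi(q)+\delta_n\quad\Longrightarrow\quad\|x-Tx\|\ge(1-\eta/2)t\|g\|. \tag{2.8}$$
For $\|x\|\ge2\rho$ this follows from (2.5) and (2.2). Suppose that it fails at a point with $\|x\|<2\rho$, and put $y=P_KUx$. Then
$$\|x-y\|<(1-\eta/4)t\|g\|, \tag{2.9}$$
and so
$$\varphi(y)\le\varphi(q)+\delta_n+\Lambda t\|g\|=\varphi(q)+h/2<\ell.$$
Thus the constraint $\varphi\le\ell$ is inactive at $y$, and $y$ is the projection of $Ux$ onto the closed ball of radius $\rho$. That is, $y=\omega Ux$ with $\omega=\min\{1,\rho/\|Ux\|\}$.

We have $\|x\|\le\rho+t\|g\|$. By (2.3),
$$\|Ux\|^2\le(\|x\|+t\|g\|)^2+c_0^2\le(\rho+2t\|g\|)^2+\sigma^2mt\le\rho^2(1+Ct)^2.$$
Hence $1-Ct\le\omega\le1$. Also $\langle Ux,g\rangle=t\|g\|^2+\langle x,g\rangle$ and $\langle x,g\rangle\le\varphi(x)\le\ell\le m\sigma^2$. It follows from (2.1) and (2.2) that
$$\begin{aligned}\langle y-x,g\rangle&=\omega t\|g\|^2-(1-\omega)\langle x,g\rangle\\&\ge(1-Ct)t\|g\|^2-Ctm\sigma^2\ge(1-\eta/4)t\|g\|^2.\end{aligned}$$
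This contradicts (2.9) and proves (2.8). The number $\tau$ is now fixed.

*Step 5. Keeping the method in $Y$.* Choose $N\ge4\rho^2M^2/(\eta\tau^2)$, and select $e_2,\dots,e_M$ independently and uniformly from their groups. Define $G_k$ in the same way as $G$, but with the sum in (2.3) restricted to $j\le k$. Among the selected vectors, $G_k$ depends only on $e_2,\dots,e_{k+1}$.

Run a deterministic method, answering its $k$-th evaluation by $G_k$. Let $w'_1,\dots,w'_n$ be its evaluation points and $w'_{n+1}$ its output. Then $w'_k$ is independent of $e_j$ for $j>k$. By Bessel's inequality, each group contains at most $4\rho^2/\tau^2$ vectors $e$ with $|\langle\Phi w'_k,e\rangle|>\tau$. Consequently, with probability at least $1-\eta$,
$$|\langle\Phi w'_k,e_j\rangle|\le\tau\qquad(1\le k<j\le M).$$
On this event, $G_kw'_k=Gw'_k$ and $w'_k\in Y$ for all $k\le n+1$. By induction, these points are exactly the points $w_1,\dots,w_n,x_n$ produced for $G$.

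Thus, for every deterministic method, the points produced for $G$ lie in $Y$ for a proportion at least $1-\eta$ of the finitely many selections. By averaging, for any randomized method there is one selection for which they lie in $Y$ with probability at least $1-\eta$. Fix this selection. On that event the same points are produced for $T$, because $T=G$ on $Y$. Now (2.8) and $(1-\eta/2)^2\ge1-\eta$ give (ii). $\square$

Since the construction is local, it can be repeated in nested balls.

THEOREM 2.2. *Let $\delta_n\to0$ with $\delta_n\ge1/n$. For every method there are a nonexpansive mapping $T$ with $F(T)=\{q\}$ and $Aq\ne b$, integers $n_1<n_2<\cdots$, and numbers $\eta_k\to0$ with the following property. Almost surely, for all large $k$ and $n=n_k$,*
$$\varphi(x_n)>\varphi(q)+\delta_n\quad\text{or}\quad\|x_n-Tx_n\|\ge(1-\eta_k)\frac{\|Aq-b\|}{2m}\,\frac{\log(1/\delta_n)}n. \tag{2.10}$$

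*Proof.* Choose $q_0\ne u$, let $T_0\equiv q_0$, and take $0<R_0<\|q_0-u\|$. Suppose that $T_{k-1}$, $q_{k-1}$ and $R_{k-1}$ have been chosen. Apply Theorem 2.1 with $S=T_{k-1}$, $R=R_{k-1}$, $\eta=2^{-k}$ and the sequence $\{2\delta_n\}$, at a sufficiently large index $n_k$ exceeding the earlier ones. We obtain a contraction $T_k$, its fixed point $q_k$, a number $r_k>0$, and an event $\Omega_k$ of probability at least $1-2^{-k}$. Choose $0<R_k<\min\{r_k,R_{k-1}/2\}$ so small that
$$|\varphi(x)-\varphi(q_k)|\le\delta_{n_k}\qquad\text{on }B_k:=B(q_k,R_k).$$
The closure of $B_k$ lies in $B_{k-1}$, where $B_0=B(q_0,R_0)$. In particular $q_k\ne u$, so the construction continues. The balls have exactly one common point $q$, and $q_k\to q\ne u$.

For $j\ge k$ we have $T_j=T_k$ outside $B_k$. Hence, for $x\ne q$, the sequence $T_kx$ is eventually constant. Let $Tx$ be its final value, and put $Tq=q$. Passing to the limit in
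$$\|T_kx-T_kx'\|\le\|x-x'\|,\qquad\|T_kx-q_k\|\le\|x-q_k\|$$
shows that $T$ is nonexpansive. If $x\notin B_k$, then $Tx=T_kx\ne x$. Thus $F(T)=\{q\}$.

By the Borel–Cantelli lemma, almost surely $\Omega_k$ occurs for all large $k$. On $\Omega_k$, with $n=n_k$, the points $w_1,\dots,w_n,x_n$ produced for $T_k$ lie outside $B_k$. They are therefore also the points produced for $T$, and $Tx_n=T_kx_n$. If $\varphi(x_n)\le\varphi(q)+\delta_n$, then $\varphi(x_n)\le\varphi(q_k)+2\delta_n$, and hence
$$\|x_n-Tx_n\|\ge(1-2^{-k})\frac{\|Aq_{k-1}-b\|}{2m}\,\frac{\log(1/(2\delta_n))}n.$$
Since $q_{k-1}\to q$ and $\delta_n\to0$, this gives (2.10). $\square$

We turn to the upper bound. The method below does not know in advance when it will be stopped, and it needs no bound on $q$.

THEOREM 2.3. *Let $\varphi$ be $\mu$-strongly convex with $L$-Lipschitz gradient. Let $0<a\le1$ and $\eta>0$. There are a deterministic method and a number $n_0=n_0(a,\eta,L/\mu)$ such that, for every nonexpansive $T$ with $F(T)\ne\emptyset$ and every $n\ge n_0$,*
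$$\|x_n-Tx_n\|\le(1+\eta)\frac{a\|\nabla\varphi(x_n)\|}{2\mu}\,\frac{\log n}n, \tag{2.11}$$
$$\varphi(x_n)\le\varphi(q)+\frac{\|\nabla\varphi(x_n)\|^2}\mu\Big(\frac{\log n}n\Big)^a. \tag{2.12}$$
*Moreover, $x_n\to q$ strongly. If $a=1$, then $\varphi(x_n)\le\varphi(q)$ for every $n$.*

*Proof.* Translate so that $u=0$. Then $\mu\|y\|\le\|\nabla\varphi(y)\|\le L\|y\|$. The method first evaluates $T0$. If $T0=0$, it always outputs $0=q$. We assume from now on that $T0\ne0$.

Put $\kappa=L/\mu$. Choose $\varepsilon\in(0,1/2]$ and an integer $J\ge1$ such that
$$(1+\varepsilon)^4\le1+\eta,\qquad\big(1-(1+\varepsilon)^{-J}\big)^{-1}\le1+\varepsilon.$$
The letter $C$ now denotes constants depending only on $a,\varepsilon,J,\kappa$. For $j\ge0$ put $s_j=(1+\varepsilon)^{-j}$ and $t_j=s_j/\mu$. Write $W_j,E_j,v_j$ for the objects of Lemma 1.4 with $t=t_j$. Since $T0\neq0$, all $v_j$ are nonzero.

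*Step 1. The method.* It passes through levels $j=0,1,2,\dots$, each consisting of rounds. A round at level $j$ transforms a point $y^-$ into a point $y$ as follows. Apply $W_j$ to $y^-$ exactly $\lceil\sqrt{j+1}/\log(1+s_j)\rceil$ times, and call the result $z_0$. Perform $k=\lceil2/s_j\rceil$ steps of the iteration of Lemma 1.2 for $W_j$, and put $y=W_jz_k$. By Lemmas 1.2 and 1.4(i),
$$\|y-v_j\|\le E_j(y)\le\|z_0-v_j\|\le e^{-\sqrt{j+1}}\|y^--v_j\|. \tag{2.13}$$

The point $y$ is *accepted* if $E_j(y)\le\varepsilon\|y\|$ and at least one of the following conditions holds:

(A) $E_j(y)\le\varepsilon s_j^{a/2}\|y\|$;

(B) $\|y-W_i^{\lceil1/s_i\rceil}y\|\ge3E_j(y)$ for some $i\in\{j+1,\dots,j+J\}$.

If $y$ is accepted, we denote it by $y_j$ and start level $j+1$ from it. Otherwise we start another round at level $j$ from $y$. Level $0$ starts from $0$. The output $x_n$ is the last point accepted within $n$ evaluations, or $0$ if there is none.

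Since $1/\log(1+s)\le1+1/s$ and $s_j\sqrt{j+1}\le C$, a round together with its tests takes at most
$$(\sqrt{j+1}+C)/s_j \tag{2.14}$$
evaluations. The mapping $W_i^{\lceil1/s_i\rceil}$ is $\frac12$-Lipschitz and fixes $v_i$, so
$$\tfrac12\|y-v_i\|\le\|y-W_i^{\lceil1/s_i\rceil}y\|\le\tfrac32\|y-v_i\|. \tag{2.15}$$

*Step 2. Accepted points.* Let $y$ be accepted at level $j$. Since $E_j(y)\le\varepsilon\|y\|$, we have $\|y\|\le2\|v_j\|$ and
$$(1-\varepsilon)t_j\|\nabla\varphi(y)\|\le\|y-Ty\|\le(1+\varepsilon)t_j\|\nabla\varphi(y)\|. \tag{2.16}$$
In case (B), (2.15) gives $\|y-v_i\|\ge2E_j(y)$, so $\varphi(y)\le\varphi(q)$ by Lemma 1.4(iii). In case (A), Lemma 1.4(ii) and (2.16) give
$$\varphi(y)-\varphi(q)\le\frac{\|\nabla\varphi(y)\|^2}{2\mu}\big(\varepsilon^2s_j^a-(1-\varepsilon)^2s_j\big). \tag{2.17}$$
For $a=1$ the right side is nonpositive. Since also $\varphi(0)\le\varphi(q)$, this proves the last assertion of the theorem.

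*Step 3. The cost of one level.* Applying Lemma 1.4(i) to $E_{j+1}(v_j)$ and to $E_j(v_{j+1})$, we find
$$\|v_{j+1}-v_j\|\le\kappa\min\{\|v_j\|,\|v_{j+1}\|\}.$$
Thus consecutive norms $\|v_j\|$ differ by a factor of at most $1+\kappa$. Define
$$\Delta_i=\max\Big\{\frac{\|v_{i+1}-v_i\|}{\|v_i\|},\,s_i^{a/2}\Big\},\qquad d_j=\max_{j\le i<j+J}\Delta_i,\qquad\lambda_j=\log\frac1{d_j}.$$
Then $s_j^{a/2}\le d_j\le\kappa$, and so
$$-\log\kappa\le\lambda_j\le\frac a2\log\frac1{s_j}. \tag{2.18}$$

Put $c=\varepsilon(1+\kappa)^{-J}/14$. We claim that
$$E_j(y)\le c\,d_j\|v_j\|\ \Longrightarrow\ y\text{ is accepted}\ \Longrightarrow\ E_j(y)\le Cd_j\|v_j\|. \tag{2.19}$$

Assume the first inequality. Then $E_j(y)\le\varepsilon\|v_j\|/14$, so $\|y\|\ge\|v_j\|/2$ and $E_j(y)\le\varepsilon\|y\|$. If $d_j=s_j^{a/2}$, condition (A) holds. Otherwise, for some $j\le i<j+J$,
$$\|v_{i+1}-v_i\|=d_j\|v_i\|>14E_j(y).$$
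One of $v_i,v_{i+1}$ is then at distance greater than $7E_j(y)$ from $y$. It is not $v_j$, by (2.13), so (2.15) gives (B). This proves the first implication.

Now let $y$ be accepted. In case (A), $E_j(y)\le s_j^{a/2}\|v_j\|\le d_j\|v_j\|$. In case (B),
$$2E_j(y)\le\|y-v_i\|\le E_j(y)+\|v_i-v_j\|\le E_j(y)+J(1+\kappa)^Jd_j\|v_j\|.$$
This proves the second implication.

By (2.19), the starting point of level $j$ lies within $Cd_{j-1}\|v_j\|$ of $v_j$. This also holds for $j=0$ if we put $d_{-1}=d_0$ and $\lambda_{-1}=\lambda_0$. By (2.13) and (2.19), level $j$ ends after at most
$$1+\frac{(\lambda_j-\lambda_{j-1})_++C}{\sqrt{j+1}}$$
rounds. Since $(\lambda_j-\lambda_{j-1})_+\le C(j+1)$ by (2.18), it follows from (2.14) that its number of evaluations is at most
$$\frac{(\lambda_j-\lambda_{j-1})_++C\sqrt{j+1}}{s_j}. \tag{2.20}$$

*Step 4. The total cost.* Fix $i\ge0$. For $i\le j\le i+J$, with empty maxima equal to $0$,
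$$d_j=\max\Big\{\max_{j\le l<i+J}\Delta_l,\ \max_{i+J\le l<j+J}\Delta_l\Big\}.$$
The first inner maximum is nonincreasing in $j$, and the second is nondecreasing. Hence, on this range, $\lambda_j$ is first nondecreasing and then nonincreasing. By (2.18), the sum of $(\lambda_j-\lambda_{j-1})_+$ over at most $J$ consecutive indices in $\{1,\dots,k\}$ is therefore at most $\frac a2\log(1/s_k)+\log\kappa$.

Divide $\{1,\dots,k\}$ into blocks of $J$ indices, starting from $k$; the last block may be shorter. In block number $\nu=0,1,\dots$ we have $1/s_j\le(1+\varepsilon)^{-\nu J}/s_k$. Let $N_k$ be the number of evaluations up to the end of level $k$. Summing (2.20) and using the choice of $J$, we obtain
$$N_k\le\frac1{s_k}\Big((1+\varepsilon)\frac a2\log\frac1{s_k}+C\sqrt{k+1}\Big).$$
Since $\log(1/s_k)=k\log(1+\varepsilon)$, for all large $k$, uniformly in $T$,
$$N_k\le(1+\varepsilon)^2\frac a{2s_k}\log\frac1{s_k}. \tag{2.21}$$

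If $x_n=y_j$, then $n<N_{j+1}$. Hence $j\to\infty$ as $n\to\infty$, uniformly in $T$. For large $n$, either $s_{j+1}\le1/n$, or $\log(1/s_{j+1})\le\log n$ and we apply (2.21) with $k=j+1$. In both cases,
$$s_j\le(1+\varepsilon)^3\frac{a\log n}{2n}\le\frac{2\log n}n.$$
Now Step 2 gives (2.11) and (2.12).

Finally, $\{v_j\}$ is bounded by Lemma 1.4(ii), and $\|y_j\|\le2\|v_j\|$. Thus $\{\nabla\varphi(x_n)\}$ is bounded, and Lemma 1.5 gives $x_n\to q$. $\square$

We return to problem (1.1) and draw four consequences. Constants in the symbols $O(\cdot)$ may depend on $T$. For randomized methods, the hypotheses and conclusions are understood almost surely.

COROLLARY 2.4. *Let $0<a\le1$.*

(i) *If a method satisfies $\varphi(x_n)\le\varphi(q)+O(n^{-a})$ for every $T$, then for some $T$*
$$\limsup_{n\to\infty}\frac n{\log n}\|x_n-Tx_n\|\ge\frac{a\|Aq-b\|}{2m}>0.$$

(ii) *For every $\eta>0$ there is a deterministic method which satisfies, for every $T$, both $\varphi(x_n)\le\varphi(q)+O(n^{-a})$ and*
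$$\limsup_{n\to\infty}\frac n{\log n}\|x_n-Tx_n\|\le(1+\eta)\frac{a\|Aq-b\|}{2\mu}.$$

*In particular, the constant in* (i) *is best possible when $m=\mu$.*

*Proof.* For (i), apply Theorem 2.2 with $\delta_n=n^{-a}\log(n+2)$. The first alternative in (2.10) fails for large $n$, and $\log(1/\delta_n)\sim a\log n$. For (ii), apply Theorem 2.3 and use $x_n\to q$. If $a<1$, apply it with a slightly larger exponent and a smaller $\eta$. $\square$

When $\mu<m$, this determines the order, but we have not determined the exact constant.

COROLLARY 2.5. *Let $D>0$, and consider the nonexpansive mappings with $\|q-u\|\le D$. Let $\varepsilon_n$ be the infimum of $\sup_T\|x_n-Tx_n\|$ over the deterministic methods which guarantee $\varphi(x_n)\le\varphi(q)$ on this class. The method may depend on $n$. Then*
$$\frac{LD}{2m}\le\liminf_{n\to\infty}\frac{n\varepsilon_n}{\log n}\le\limsup_{n\to\infty}\frac{n\varepsilon_n}{\log n}\le\frac{LD}{2\mu}.$$
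*If $m=\mu$, then $\varepsilon_n\sim\|A\|\,\|A^{-1}\|\,\dfrac{D\log n}{2n}$.*

*Proof.* Given $\eta\in(0,1)$, choose $p$ with $\|p-u\|<D$ and $\|A(p-u)\|\ge(1-\eta)LD$. Apply Theorem 2.1 with $S\equiv p$, $R=D-\|p-u\|$ and $\delta_n=1/n$. Its $n_0$ does not depend on the method, so the lower bound follows as $\eta\to0$.

For the upper bound, use Theorem 2.3 with $a=1$, together with
$$\|\nabla\varphi(x_n)\|^2\le2L(\varphi(x_n)-\varphi(u))\le2L(\varphi(q)-\varphi(u))\le L^2D^2.\qquad\square$$

COROLLARY 2.6. *Suppose that a method satisfies $\|x_n-Tx_n\|=O(1/n)$ for every $T$. Then, for every positive sequence $\delta_n\to0$, there is a nonexpansive $T$ with a unique fixed point $q$ such that $\varphi(x_n)>\varphi(q)+\delta_n$ for infinitely many $n$.*

*Proof.* Replace $\delta_n$ by $\max\{\delta_n,1/n\}$ and apply Theorem 2.2. Since $\log(1/\delta_n)\to\infty$, the second alternative in (2.10) fails for large $n$. $\square$

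COROLLARY 2.7. *Consider the process* (1.2) *on $H$, with $\gamma f\equiv b$ and a fixed $x_0$.*

(i) *Let the parameters be arbitrary, possibly chosen from the values of $T$ already computed. If $0<a\le1$ and $\varphi(x_n)\le\varphi(q)+O(n^{-a})$ for every $T$, then for some $T$*
$$\limsup_{n\to\infty}\frac n{\log n}\|x_n-Tx_n\|\ge\frac{a\|Aq-b\|}{4m}>0.$$

(ii) *There are parameters satisfying the conditions of* [13] *such that, for every $T$, along the powers of $2$,*
$$\varphi(x_n)\le\varphi(q)+O(1/n),\qquad\|x_n-Tx_n\|=O((\log n)/n).$$

*Proof.* Each step of (1.2) uses two evaluations. Thus (i) follows from Corollary 2.4(i), applied to the method which outputs $x_{\lfloor k/2\rfloor}$ after $k$ evaluations.

For (ii), we keep the regularization constant on blocks; compare [12]. Take $\beta_n=1/2$, $\gamma_n=1$, $\alpha_0=\alpha_1$ and
$$\alpha_n=\min\Big\{\frac12,\frac1L,\frac{j+1}{\mu2^j}\Big\}\qquad(2^j\le n<2^{j+1}).$$
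These parameters satisfy the conditions listed after (1.2). The iterates are bounded, since
$$\|x_{n+1}-q\|\le(1-\alpha_n\mu)\|x_n-q\|+\alpha_n\|Aq-b\|.$$

Put $S=(I+T)/2$, and let $\alpha$ be the value of $\alpha_n$ on block $j$. On this block, (1.2) iterates the contraction $x\mapsto Sx-\alpha\nabla\varphi(Sx)$, whose constant is $1-\alpha\mu$. Let $v$ be its fixed point and $y=Sv$. Since $\alpha\le1/L$, smoothness and convexity give
$$\varphi(v)\le\varphi(y)-\frac\alpha2\|\nabla\varphi(y)\|^2\le\varphi(q)+\frac{\|y-q\|^2-\|v-q\|^2}{2\alpha}\le\varphi(q).$$
Hence $v$ and $y$ are bounded uniformly in $j$, and $\|v-Tv\|=2\alpha\|\nabla\varphi(y)\|=O(\alpha)$. For large $j$ and $n=2^{j+1}$,
$$\|x_n-v\|\le e^{-(j+1)}\|x_{2^j}-v\|=O(1/n).$$
Both estimates follow. $\square$
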